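# Finding robustly significant connected subgraphs without enumerating the testable ones

Claude

*Autonomous unpublished manuscript*

## Abstract

When binary covariates are the vertices of a graph, each connected subgraph defines a new covariate, which can be tested for association with a case-control phenotype. Current procedures prune this search with Tarone's testability, then visit each of the $N$ closed connected subgraphs that remain. In bacterial genomics, $N$ can be out of reach. We show that strong discoveries do not require this enumeration. For one-sided Fisher tests and any $c\ge1$, a randomized algorithm lists every closed connected subgraph that would remain significant if its number of controls were multiplied by $c$. On every graph and every phenotype, its expected time is $N^{1/c}$ plus the number of significant subgraphs, up to polynomial factors. Under the randomized Strong Exponential Time Hypothesis, the exponent $1/c$ is optimal for every $c$. The significance threshold can be calibrated at cost $N^{1/c}$ per permutation, with family-wise error control when the null covariates are jointly independent of the phenotype. We also give a closed-form adjusted p-value which only assumes i.i.d. samples and a fixed graph.

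## 1 Introduction

A gene that confers antibiotic resistance often exists in several versions. In a genome-wide association study (GWAS) based on $k$-mers, its signal is then spread over many vertices of the De Bruijn graph. Roux de Bézieux et al. [2021] proposed to recover this signal by testing, for each connected subgraph, whether a genome contains at least one of its vertices. Their method, CALDERA, enumerates closed connected subgraphs (CCSs) from small to large. It abandons a branch when Tarone's [1990] criterion shows that no test in it can be significant.

The enumeration has two roles: it finds the significant subgraphs, and it counts the testable ones, which sets the threshold. Its cost is therefore at least the number $N$ of subgraphs that survive pruning, however quickly each is processed. On a graph of 2.3 million vertices built from 280 genomes, this cost forced the authors to stop after five stages of their search tree. We ask whether subgraphs of any size can be found and tested in much less than $N$ steps.

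Enumeration also underlies LAMP [Terada et al., 2013, Minato et al., 2014] and its version for graphs [Sese et al., 2014]. Resampling methods [Llinares-López et al., 2015, Pellegrina and Vandin, 2024] obtain better thresholds, and phenotype-dependent bounds [Morishita and Sese, 2000] prune further. To our knowledge, none of them has a running time that is sublinear in $N$ on all inputs. The closest earlier method is Random Intersection Trees [Shah and Meinshausen, 2014], which finds itemsets by intersecting random samples of one class. We borrow this idea. Its guarantee concerns one target itemset and depends on how the other items are correlated with it, and it involves neither a graph nor error control. Our exponent comes from the same calculation as in bit-sampling hashing [Indyk and Motwani, 1998], where the $N$ objects are first stored in a table. Here they are never generated. Related trade-offs are known in terms of the size of the ground set [Esmer et al., 2022] and for down-closed families with few small members [Koana et al., 2026].

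**Contributions.** We determine the optimal exponent for listing the CCSs that remain significant, for a one-sided Fisher test, after their number of controls is multiplied by $c$. Apart from polynomial factors and the number of significant CCSs, expected time $N^{1/c}$ suffices (Theorem 1). No smaller exponent is possible under the randomized Strong Exponential Time Hypothesis (SETH, Theorem 3). Theorem 2 removes the need to know the threshold, under the joint independence assumption of permutation testing. Theorem 4 adjusts the p-value of any single CCS without counting and without that assumption.

**Setting and goal.** There are $n$ samples $(x_i,y_i)$, with $x_i\in\{0,1\}^p$. Among them, $n_1\ge1$ are cases ($y_i=1$) and $n_0\ge1$ are controls. The covariates are the vertices of a fixed undirected graph $G=(V,E)$, of size $|G|=p+|E|$. Sample $i$ *carries* $v$ if the corresponding entry of $x_i$ is 1. We write $\mathcal I(v)$ for the carriers of $v$ and $V_i$ for the vertices carried by $i$.

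A subgraph $S$ is identified with its nonempty vertex set, and $Ne(S)$ denotes its neighbors outside $S$. Its *pattern* is $\mathcal I(S)=\bigcup_{v\in S}\mathcal I(v)$. The pattern contains $a(S)$ cases, and a set $\mathcal I_0(S)$ of $b(S)$ controls.

**Definition 1.** A connected subgraph $S$ is *closed* if no $v\in Ne(S)$ satisfies $\mathcal I(v)\subseteq\mathcal I(S)$. It is *control-closed* if no $v\in Ne(S)$ satisfies $\mathcal I_0(v)\subseteq\mathcal I_0(S)$.

In statistical statements, the samples are i.i.d. copies of $(X,Y)$, and the null hypothesis of $S$ is that carrying $S$ is independent of $Y$. The goal is to control the family-wise error rate (FWER) at a level $\alpha\in(0,1)$. Algorithmic statements hold for arbitrary data.

Arithmetic operations and random draws have unit cost. The notation $O^*$ hides factors polynomial in $n$, $\log p$, $\log(1/\eta)$ and $\log M$. Here $\eta\in(0,1/2]$ is a failure probability and $M$ is the number of permutations, when any are used. All proofs are in Supplementary S-1.

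## 2 Detecting significant CCSs at a fraction of the enumeration cost

### 2.1 What testability leaves to explore

We test for enrichment in cases. Depletion is handled by exchanging the two classes and splitting $\alpha$.

Let $\varphi(a,b)$ be the one-sided Fisher p-value of a pattern with $a$ cases and $b$ controls. It is the probability that, in a random ordering of the samples, at most $b$ controls precede the $a$-th case. It is therefore nonincreasing in $a$ and nondecreasing in $b$, and equals 1 if $a=0$ or $b\ge n_0$. We write $\varphi(S)=\varphi(a(S),b(S))$.

The smallest p-value attainable with $m$ carriers is
$$\varphi^\star(m)=\begin{cases}\varphi(m,0)&\text{if } m\le n_1,\\ \varphi(n_1,m-n_1)&\text{if } m\ge n_1.\end{cases}$$
A CCS is *testable* at $\delta$ if $\varphi^\star(|\mathcal I(S)|)\le\delta$. Tarone's threshold is $\alpha/k_0$, where $k_0$ is the least positive integer $k$ such that at most $k$ CCSs are testable at $\alpha/k$.

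Thresholds below $\varphi(n_1,0)$ reject nothing, so we take $\varphi(n_1,0)\le\delta<1$. Let $d(\delta)$ be the largest $d$ with $\varphi(n_1,d)\le\delta$. Two counts govern the running time:

- $N(\delta)$ is the number of CCSs with at most $n_1+d(\delta)$ carriers, or 1 if there are none.
- $L(\delta)$ is the number of CCSs with $\varphi(S)\le\delta$.

Patterns of size $n_1+d(\delta)$ are testable. An exploration that prunes by testability at $\delta$ therefore visits all the CCSs counted by $N(\delta)$.

**Definition 2.** For $c\ge1$, let $\varphi_c(S)=\varphi(a(S),\lfloor c\,b(S)\rfloor)$. A CCS is *$c$-robustly significant* at $\delta$ if $\varphi_c(S)\le\delta$.

For $c=1$ this is ordinary significance. Larger values of $c$ suit determinants that few controls carry, as expected of a resistance gene. A significant subgraph that no control carries is robustly significant for every $c$.

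**Theorem 1.** *Given any graph, covariates and phenotype, a threshold $\delta$ and $c\ge1$, a randomized algorithm lists exactly the $c$-robustly significant CCSs with probability at least $1-\eta$. Its expected running time is*
$$O^*\Big(|G|\,\big[(p^2N(\delta))^{1/c}+L(\delta)\big]\Big).$$
*The algorithm does not need to know $N(\delta)$.*

There is no restriction on the number of vertices of a discovery or on its depth in a search tree.

### 2.2 Covering instead of enumerating

Fix integers $0\le b\le d<n_0$, and call a connected subgraph *light* if it has at most $d$ controls. We look for a list of light CCSs such that every connected subgraph with at most $b$ controls is contained in one of them. We call such a list a *cover*.

A cover with $d=\lfloor cb\rfloor$ is all that Theorem 1 needs. Suppose that $S$ has $b$ controls and is robustly significant, and let $C\supseteq S$ belong to the cover. Every CCS between $S$ and $C$ has at least $a(S)$ cases and at most $d$ controls, so it is significant. We can thus descend from $C$ to $S$ through significant subgraphs only.

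To build a cover, we draw a random set $R$ of controls and delete the vertices they carry. If a subgraph with $cb$ controls survives with probability about $1/N$, one with $b$ controls survives with probability about $N^{-1/c}$ or more. After roughly $N^{1/c}$ draws, every target has survived at least once.

The difficulty is that a surviving target may lie in a component which is not light. Enumerating the light subgraphs of that component could be too slow, because those with very few controls survive most draws. We need a complete exploration whose cost depends only on objects with more than $d$ controls. At the same time, the number of such objects must be bounded in terms of the number of light CCSs.

### 2.3 Exploring the boundary of the light subgraphs

**Definition 3.** An *overflow* is a pair $(K,v)$ where $K$ is light and control-closed, $v\in Ne(K)$, and $K\cup\{v\}$ is not light. It *survives* a set $R$ of controls if $\mathcal I_0(K\cup\{v\})\cap R=\emptyset$.

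Algorithm 1 moves between surviving overflows. To make room for a vertex $v$, it removes controls from $K$ one at a time until $v$ fits, then grows the result greedily. Completeness follows from an argument in the style of proximity search [Conte and Uno, 2019].

**Algorithm 1** Exploration after deleting the controls in $R$

```
 1: procedure Explore(R, d)
 2:   H ← subgraph induced by the light vertices not carried by R
 3:   if all components of H are light then output them and return
 4:   for each vertex v of H do Expand({v})
 5:   while the queue is not empty do
 6:     (K, v) ← Dequeue()
 7:     for i in I0(K) \ I0(v) do
 8:       for each component K' of K \ V_i adjacent to v do
 9:         if K' ∪ {v} is light then Expand(K' ∪ {v})
10:         else Enqueue(K', v)

11: procedure Expand(S)
12:   while some neighbor w of S in H leaves S ∪ {w} light do S ← S ∪ {w}
13:   output S
14:   for each neighbor w of S in H do Enqueue(S, w)
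```

`Enqueue` ignores any pair already seen in the current call to `Explore`.

**Lemma 1.** *`Explore`$(R,d)$ outputs only light CCSs. Every light subgraph that no sample of $R$ carries is contained in one of them. The running time is $O^*(|G|(1+pW_R))$, where $W_R$ is the number of overflows that survive $R$.*

A uniformly random set of $r$ controls avoids $t$ given controls with probability
$$\pi_r(t)=\binom{n_0-t}{r}\Big/\binom{n_0}{r}.$$
For $0\le r\le n_0-d$, *run $r$* calls `Explore` on
$$T_r=\left\lceil\frac{2n+\ln(1/\eta)}{\pi_r(b)}\right\rceil$$
independent random sets of $r$ controls. The procedure `Cover`$(b,d,\eta)$ interleaves all runs, one step at a time, and returns the outputs of the first to finish.

**Lemma 2.** *Let $N_d$ be the number of light CCSs, or 1 if there are none. `Cover`$(b,d,\eta)$ returns only light CCSs, and they form a cover with probability at least $1-\eta$. Its expected running time is $O^*\big(|G|(p^2N_d)^{b/(d+1)}\big)$.*

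The unknown number $N_d$ only affects the running time. The failure probability is at most $\eta$ whatever its value, which is what allows covers to be used for inference.

### 2.4 Calibrating the threshold

Theorem 1 takes $\delta$ as an input, whereas Tarone's threshold is normally obtained by counting. The permutation procedure of Westfall and Young [1993] needs no count, but it needs the smallest p-value under each permuted phenotype. We replace this minimum by a search over covers.

Let $y^{(1)},\dots,y^{(M)}$ be independent random permutations of $y$, and let $\varphi^{(j)}$ denote p-values computed with $y^{(j)}$. We say that Westfall–Young *accepts* $\delta$ if
$$1+\#\{j:\ \varphi^{(j)}(S)\le\delta\text{ for some CCS }S\}\le\alpha(M+1).$$

**Algorithm 2** Testing with an unknown threshold

```
1: for δ among the values φ(a,b) < 1, in increasing order, do
2:   for j = 1, ..., M do
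3:     with phenotype y^(j), run Cover(b, ⌊cb⌋, η') for all b with ⌊cb⌋ ≤ d(δ)
4:     flag j if some returned CCS C has φ^(j)(C) ≤ δ
5:   if 1 + (number of j flagged in this round) > α(M+1) then stop
6:   with phenotype y, report the CCSs listed by Theorem 1 at δ
```

All calls to `Cover`, including those in Line 6, use $\eta'=\eta/(n^3(M+1))$.

**Theorem 2.** *Fix $c\ge1$ and $M\ge1$.*

1. *Let the samples be i.i.d., and let $\mathcal N$ be a fixed family of connected subgraphs whose covariates are jointly independent of $Y$. The probability that Algorithm 2 ever reports a member of $\mathcal N$ is at most $\alpha+\eta$.*
2. *Condition on the data and the permutations, and let $\delta$ be accepted by Westfall–Young. Algorithm 2 completes all rounds up to $\delta$ in expected time*
$$O^*\Big(|G|\,\big[M(p^2N(\delta))^{1/c}+L(\delta)\big]\Big).$$
*With probability at least $1-\eta$, it has then reported every CCS that is $c$-robustly significant at $\delta$.*
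3. *If $M\ge24\ln(1/\eta)/\alpha$, Tarone's threshold at level $\alpha/2$ is accepted with probability at least $1-\eta$.*

When the true nulls are jointly independent of $Y$, the first item bounds the FWER. The bound holds whenever the algorithm is interrupted.

## 3 Optimality and inference on a single subgraph

### 3.1 The exponent cannot be improved

**Theorem 3.** *Fix $c\ge1$, $\varepsilon>0$ and $\alpha\in(0,1)$, and assume SETH for randomized algorithms. No algorithm lists exactly the $c$-robustly significant CCSs, with probability at least $9/10$, in expected time*
$$(np)^{O(1)}\big[(N(\delta)+k_0)^{1/c-\varepsilon}+L(\delta)\big].$$
*This holds even if the input threshold is promised to satisfy $\delta\le\alpha/k_0$.*

For $c=1$, this says that enumeration has the optimal exponent in the worst case. A margin is therefore necessary to improve that exponent, and Theorem 1 obtains the best one that a given $c$ allows. The lower bound concerns general graphs. We do not prove it for De Bruijn graphs.

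### 3.2 An adjusted p-value that requires no counting

Algorithm 2 needs at least about $1/\alpha$ permutations, and its validity rests on joint independence. We now give a correction that has neither drawback. It applies to any CCS, whether it comes from a cover, a heuristic or visual inspection.

A *blocking set* of $S$ is a set $U$ of non-carriers of $S$ such that each vertex of $Ne(S)$ is carried by a sample in $U$. A connected subgraph is closed exactly when it has a blocking set. An inclusion-minimal one is found greedily in time $O^*(|G|)$. With $m=|\mathcal I(S)|$ and $u=|U|$, let
$$\kappa(S,U)=\frac{p}{|S|}\,(m+u+1)\binom{m+u}{u}\frac{\binom nu}{\binom{n-m}{u}}.$$

**Theorem 4.** *Let $G$ be fixed and the samples be i.i.d., with any joint law. With probability at least $1-\alpha$, no CCS $S$ whose null hypothesis is true has a blocking set $U$ with $\kappa(S,U)\,\varphi(S)\le\alpha$.*

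*Moreover, with $\theta=\max(n_0,n_1)/n$, every inclusion-minimal blocking set satisfies*
$$u\le1+\frac{2\ln(k_0/\alpha)}{\ln(1/\theta)}.$$

The factor $\kappa$ depends only on $n$, $p$, the subgraph and its neighbors. For instance, take $n=280$ and $p=2.3\times10^6$. A subgraph with 50 vertices, 20 carriers and a blocking set of size 2 has $\kappa\approx3\times10^8$, however many CCSs the rest of the graph contains.

In general $\kappa\le p(n+1)n^{2u}$. For fixed class proportions, this gives $\ln\kappa=O(\ln(pn)+\ln(k_0/\alpha)\ln n)$, so the correction can also be more severe than Tarone's. The proof combines the random-set argument behind Tuza's [1987] set-pair inequality with the view of a blocking set as a compression set [Littlestone and Warmuth, 1986].

## 4 Discussion

The number of testable subgraphs sets Tarone's statistical correction, but it need not set the cost of the search. A discovery that tolerates $c$ times more controls costs only the $c$-th root of the enumeration, up to polynomial factors and the number of significant subgraphs. Under randomized SETH, no smaller exponent is possible.

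These results are theoretical. We have not implemented the algorithms or optimized the factors polynomial in $n$, so we make no claim about running times on real genomes. Theorems 1 and 2 also leave out stratified tests, which matter in structured bacterial populations. Extending covers to those tests, and finding out whether De Bruijn graphs allow a smaller exponent, are natural next steps.

## S-1 Proofs

### S-1.1 Lemma 3: basic properties of closed subgraphs

These facts are standard [Haraguchi et al., 2019, Roux de Bézieux et al., 2021]. We include their proof for completeness.

**Lemma 3.**

1. *Every control-closed subgraph is closed.*
2. *Every connected subgraph is contained in a CCS with the same pattern. A CCS is determined by its pattern and any one of its vertices.*
3. *If $K$ is closed and $i$ is a sample, the components of $K\setminus V_i$ are closed. If $K$ is control-closed and $i$ is a control, they are control-closed.*

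**Proof.** Item 1 holds because $\mathcal I(v)\subseteq\mathcal I(S)$ implies $\mathcal I_0(v)\subseteq\mathcal I_0(S)$.

For item 2, consider the component containing $S$ in the subgraph induced by $\{v:\mathcal I(v)\subseteq\mathcal I(S)\}$. It is closed and has pattern $\mathcal I(S)$. It equals $S$ when $S$ is closed.

For item 3, let $K'$ be a component of $K\setminus V_i$, and suppose that $w\in Ne(K')$ satisfies $\mathcal I(w)\subseteq\mathcal I(K')$. Since $K$ is closed, $w\in K$. Since $i\notin\mathcal I(K')$, we have $w\notin V_i$. Hence $w\in K'$, a contradiction. The second statement is proved in the same way with $\mathcal I_0$ in place of $\mathcal I$. ∎

By item 2, a CCS can be stored in a trie under a key of $O(n+\log p)$ bits, made of its pattern and its smallest vertex. A lookup costs $O^*(1)$, and the CCS is rebuilt from its key in time $O^*(|G|)$.

### S-1.2 Lemma 1: Algorithm 1 is complete and only visits surviving overflows

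**Outputs and queue.** Let $C$ be a light subgraph of $H$ to which no neighbor in $H$ can be added while keeping it light. If $w\in Ne(C)$ had $\mathcal I_0(w)\subseteq\mathcal I_0(C)$, then $w$ would be light and not carried by $R$. It would belong to $H$ and could be added. So $C$ is control-closed.

This applies to the outputs of Lines 3 and 13, which are therefore light CCSs. It also shows that the pairs enqueued in Line 14 are surviving overflows contained in $H$. By induction and item 3 of Lemma 3, so are the pairs enqueued in Line 10.

**Completeness.** Let $S$ be light and not carried by $R$. Then $S\subseteq H$, and the claim is clear if the algorithm returns in Line 3.

Otherwise, order the vertices of $S$ as $v_1,\dots,v_s$ so that each $P_j=\{v_1,\dots,v_j\}$ is connected. We show by induction that each $P_j$ is contained in an output. For $j=1$, this follows from Line 4.

Let $C\supseteq P_j$ be an output, and put $v=v_{j+1}$. If $v\in C$ we are done. If not, $(C,v)$ is enqueued. Among all enqueued pairs $(K,v)$ with $K\supseteq P_j$, choose one with $b(K)$ minimal.

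Since $b(K\cup\{v\})>d\ge b(S)$ and $v\in S$, there is a control $i\in\mathcal I_0(K)\setminus\mathcal I_0(S)$. This control carries neither $v$ nor $P_j$. Line 8 therefore considers the component $K'$ of $K\setminus V_i$ that contains $P_j$, and $b(K')<b(K)$. By minimality, $(K',v)$ is never enqueued. Hence $K'\cup\{v\}$ is light, and Line 9 outputs a superset of $P_{j+1}$.

**Running time.** Lines 2 and 3 take time $O^*(|G|)$. If the algorithm goes further, some component of $H$ is not light. Expanding any of its vertices stops short of the whole component, so $W_R\ge1$.

A neighbor refused in Line 12 remains refused as $S$ grows. One call to `Expand` is thus a single graph search, of cost $O^*(|G|)$. There are at most $p$ calls in Line 4. Each dequeued pair requires at most $n$ computations of components and $np$ calls. At most $W_R$ pairs are dequeued, which gives the bound. ∎

### S-1.3 Lemma 2: random deletions produce a cover

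**Correctness.** Suppose that the random sets of all runs are drawn in advance. For $r\le n_0-d$ we have $\pi_r(b)>0$, so $T_r$ is finite.

Fix a run $r$ and a set of at most $b$ controls. The probability that none of the $T_r$ draws avoids this set is at most
$$e^{-T_r\pi_r(b)}\le\eta e^{-2n}.$$
There are at most $n$ runs and $2^n$ sets, and $n2^n\le e^{2n}$. With probability at least $1-\eta$, every run therefore avoids every such set at least once. By Lemma 1, every run then produces a cover, including the one that finishes first.

**Running time.** Put $\Lambda=2p^2N_d$, and let $r$ be the least integer with $\pi_r(d+1)\le1/\Lambda$. Since $\pi_0(d+1)=1$ and $\pi_{n_0-d}(d+1)=0$, we have $1\le r\le n_0-d$.

The first member of an overflow is a light CCS, so there are at most $pN_d$ overflows. Each involves at least $d+1$ controls. In run $r$, this gives
$$\mathbb E[pW_R]\le p^2N_d\,\pi_r(d+1)\le1.$$
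By Lemma 1, each call to `Explore` in this run has expected cost $O^*(|G|)$.

It remains to bound $T_r$. With $s=r-1$ and $t\le d+1$,
$$\pi_s(t)=\prod_{j=0}^{t-1}\Big(1-\frac{s}{n_0-j}\Big).$$
The factors are positive and nonincreasing in $j$. The geometric mean of the first $b$ is thus at least that of the first $d+1$, and
$$\pi_s(b)\ge\pi_s(d+1)^{b/(d+1)}\ge\Lambda^{-b/(d+1)}.$$
This also holds trivially when $b=0$. Since $s\le n_0-d-1$ and $b\le d$,
$$\frac{\pi_r(b)}{\pi_s(b)}=\frac{n_0-b-s}{n_0-s}\ge\frac1n.$$
Hence $T_r=O^*(\Lambda^{b/(d+1)})$. Interleaving slows run $r$ by a factor $O(n)$, and `Cover` ends no later than this run. ∎

### S-1.4 Theorem 1: listing the robustly significant CCSs

**Algorithm.** For each $b$ with $\lfloor cb\rfloor\le d(\delta)$, let $a_b$ be the least $a$ with $\varphi(a,\lfloor cb\rfloor)\le\delta$. There are at most $n$ such values of $b$. For each of them:

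1. Call `Cover`$(b,\lfloor cb\rfloor,\eta/n)$ and visit its outputs that have at least $a_b$ cases.
2. From each visited $K$, and for each $i\in\mathcal I(K)$, visit the components of $K\setminus V_i$ that have at least $a_b$ cases. Never process a subgraph twice.
3. List the visited subgraphs $S$ with $\varphi_c(S)\le\delta$ that have not been listed yet.

**Correctness.** By Lemma 3, all visited subgraphs are CCSs. With probability at least $1-\eta$, all calls return covers. Assume this event.

Let $S$ be a CCS with $\varphi_c(S)\le\delta$, and put $b=b(S)$. Then $\varphi(n_1,\lfloor cb\rfloor)\le\delta$, so this value of $b$ is treated, and $a(S)\ge a_b$. Some member of the cover contains $S$, and it is visited.

Let $K$ be a smallest visited superset of $S$. If $K\ne S$, then $K$ contains a vertex $v\in Ne(S)$, because $K$ is connected. As $S$ is closed, there is a sample $i\in\mathcal I(v)\setminus\mathcal I(S)$. The component of $K\setminus V_i$ containing $S$ has at least $a_b$ cases, so it is visited. It does not contain $v$, which contradicts the choice of $K$. Thus $S$ is visited and listed.

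**Running time.** A CCS with at most $\lfloor cb\rfloor\le d(\delta)$ controls has at most $n_1+d(\delta)$ carriers. Therefore
$$N_{\lfloor cb\rfloor}\le N(\delta).\tag{1}$$
Also $b/(\lfloor cb\rfloor+1)<1/c$. By Lemma 2, the covers take expected time $O^*(|G|(p^2N(\delta))^{1/c})$, which also bounds the cost of reading them.

Every visited CCS has at least $a_b$ cases and at most $\lfloor cb\rfloor$ controls, so its p-value is at most $\delta$. For each $b$, at most $L(\delta)$ subgraphs are thus processed, each in time $O^*(|G|)$. ∎

### S-1.5 Theorem 2: validity and power of the calibration

There are at most $n^2$ rounds, each making at most $n(M+1)$ calls to `Cover`. The event $\mathcal E$ that all calls return covers has probability at least $1-\eta$.

**Item 1.** We may assume $\mathcal N\neq\emptyset$. Put $y^{(0)}=y$ and
$$Q_j=\min_{S\in\mathcal N}\varphi_c^{(j)}(S),\qquad j=0,\dots,M.$$
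Condition on $n_1$ and on the patterns of the members of $\mathcal N$. By joint independence, $y$ is uniform among the phenotypes with $n_1$ cases. Hence $Q_0,\dots,Q_M$ are i.i.d.

At most $\alpha(M+1)$ indices $l$ can satisfy $\#\{j\ge0:Q_j\le Q_l\}\le\alpha(M+1)$. By symmetry,
$$\mathbb P\big(1+\#\{j\ge1:Q_j\le Q_0\}\le\alpha(M+1)\big)\le\alpha.\tag{2}$$

Now suppose that $\mathcal E$ holds and that a member of $\mathcal N$ is reported in round $\delta$. Then $Q_0\le\delta$. Take any $j\ge1$ with $Q_j\le Q_0$, and let $S$ attain $Q_j$, with $a$ cases and $b$ controls under $y^{(j)}$.

We have $\lfloor cb\rfloor\le d(\delta)$, so Line 3 returns a CCS $C\supseteq S$ with at most $\lfloor cb\rfloor$ controls. It satisfies
$$\varphi^{(j)}(C)\le\varphi(a,\lfloor cb\rfloor)\le\delta,$$
and $j$ is flagged. Since the algorithm did not stop in this round, the event in (2) holds. A member of $\mathcal N$ is thus reported with probability at most $\alpha+\eta$.

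**Item 2.** If $j$ is flagged in a round $\delta'\le\delta$, some CCS has $\varphi^{(j)}\le\delta$. Since $\delta$ is accepted, none of these rounds stops the algorithm. On $\mathcal E$, the last of them reports every CCS with $\varphi_c\le\delta$.

The count $N(\delta)$ is nondecreasing in $\delta$ and unchanged when the phenotype is permuted. Inequality (1) therefore applies to every call. The time bound follows from Lemma 2 and Theorem 1.

**Item 3.** Let $k$ be Tarone's factor at level $\alpha/2$, and let $\delta=\alpha/(2k)$. At most $k$ CCSs are testable at $\delta$. Under a random permutation, each has p-value at most $\delta$ with probability at most $\delta$.

The count in the definition of acceptance is thus dominated by a binomial variable with $M$ trials and mean $\mu=\alpha M/2$. If $\delta$ is not accepted, this count exceeds $\alpha M-1$, which is at least $3\mu/2$ because $\alpha M\ge4$. By the Chernoff bound, this has probability at most $e^{-\mu/12}\le\eta$. ∎

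### S-1.6 Theorem 3: reduction from dominating set

We use Theorem 1.5 of Karthik et al. [2019], in the decision form given by their gap reduction (see also Lin [2019]).

> Assume randomized SETH. For every constant $c\ge1$ and every sufficiently large integer $\ell$, no bounded-error algorithm running in time $O(\nu^{\ell-1})$ distinguishes the $\nu$-vertex graphs that have a dominating set of size $\ell$ from those that have none of size at most $c\ell$.

Suppose that an algorithm as in Theorem 3 exists, with polynomial factor $(np)^A$. We may assume $\varepsilon<1/c$. Fix a large $\ell$, and let $\Gamma$ be a graph on $\{1,\dots,\nu\}$. Asymptotic notation refers to $\nu\to\infty$.

**Construction.** We use the usual encoding of covering problems by labeled paths (see Hassin et al. [2007]). Let $h$ be the even integer with $c\ell+4\le h<c\ell+6$. Take $h$ cases and $\nu$ groups of $h$ controls, so that $n=h(\nu+1)$.

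The graph $G$ has junctions $z_0,\dots,z_\nu$. Half of the cases carry $z_0$, the other half carry $z_\nu$, and no sample carries the other junctions. For each vertex $j$ of $\Gamma$ and each $t$ equal or adjacent to $j$, add a vertex $w_{j,t}$. It is adjacent to $z_{j-1}$ and $z_j$, and its carriers are the controls of group $t$. Thus $p=O(\nu^2)$. Set
$$d=\lfloor ch\ell\rfloor,\qquad \delta=\varphi(h,d)=\binom{h+d}{h}\Big/\binom nh=\Theta(\nu^{-h}).$$

**The threshold satisfies the promise.** We have
$$\varphi(h,d+1)=\delta\,\frac{h+d+1}{d+1},$$
so $d(\delta)=d$. A pattern with at most $h+d$ carriers contains at most $c\ell+1$ groups. There are $O(\nu^{c\ell+1})$ such patterns, each shared by at most $p$ CCSs. Hence $N(\delta)=O(\nu^{c\ell+3})$.

Let $k=\lfloor\alpha/\delta\rfloor=\Theta(\nu^h)$. For large $\nu$, we have $\alpha/k=\delta(1+o(1))<\varphi(h,d+1)$. At most $N(\delta)\le k$ CCSs are then testable at $\alpha/k$, so $k_0\le k$. It follows that $\delta\le\alpha/k_0$ and that $N(\delta)+k_0=O(\nu^{c\ell+6})$.

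**Case 1: $\Gamma$ has a dominating set of size $\ell$.** Choosing a dominator for each $j$ gives a path from $z_0$ to $z_\nu$ with $h$ cases and at most $h\ell$ controls. By Lemma 3, some CCS has the same pattern. It satisfies $\varphi_c\le\delta$.

**Case 2: $\Gamma$ has no dominating set of size at most $c\ell$.** A CCS with $h$ cases contains both $z_0$ and $z_\nu$, hence a vertex $w_{j,t}$ for every $j$. Its groups form a dominating set, so it has more than $ch\ell\ge d$ controls and its p-value exceeds $\delta$.

Any other CCS has at most $h/2$ cases. Its p-value is at least $\varphi(h/2,0)=\Theta(\nu^{-h/2})$, which exceeds $\delta$ for large $\nu$. Thus $L(\delta)=0$.

**Conclusion.** In Case 2, the expected running time is at most
$$\tau=O\big(\nu^{3A+(c\ell+6)(1/c-\varepsilon)}\big).$$
The exponent is at most $\ell+3A+6-\varepsilon c\ell$, which is below $\ell-1$ for large $\ell$.

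Run the algorithm for $10\tau$ steps, and answer "Case 2" exactly when it has ended with an empty list. In Case 1, the answer is correct with probability at least $9/10$. In Case 2, it is correct with probability at least $8/10$, by Markov's inequality. The instance is built in time $O(\nu^3)$, so this contradicts the quoted result. ∎

### S-1.7 Theorem 4: the blocking-set correction

**Validity.** Condition on $y$. If one class is empty, all p-values equal 1 and nothing is rejected. Otherwise, define
$$w(m,u)=\frac{\binom{n-m}{u}}{\binom nu}\int_0^1q^u(1-q)^m\,dq,\qquad w(m,\infty)=0.$$
This function is nonincreasing in $u$, and $1/\kappa(S,U)=(|S|/p)\,w(m,u)$.

Fix a connected subgraph $S$ whose null hypothesis is true, and let $f$ be the probability of carrying it. This probability is the same in both classes. If $f=1$, then $\varphi(S)=1$ and $S$ is never rejected, so assume $f<1$.

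For each non-carrier $i$, put $\tilde x_i=x_i$. For each carrier $i$, draw $\tilde x_i$ independently from the law of $X$ given $Y=y_i$ and given that $S$ is not carried. The law of $\tilde x_i$ does not depend on whether $i$ is a carrier, so $\tilde x=(\tilde x_i)_i$ is independent of $\mathcal I(S)$.

Let $U^*$ be a smallest set of indices such that each vertex of $Ne(S)$ is carried by some $\tilde x_i$ with $i\in U^*$. Ties are broken by a fixed rule. Let $u^*=|U^*|$, with $u^*=\infty$ if no such set exists.

Every blocking set of $S$ has size at least $u^*$. Rejecting $S$ therefore implies
$$\varphi(S)\le\alpha\,\frac{|S|}{p}\,w(m,u^*).$$
Given $m$ and $\tilde x$, the pattern is a uniform set of $m$ samples, so $\varphi(S)$ is a valid p-value. Hence
$$\mathbb P(S\text{ is rejected})\le\alpha\,\frac{|S|}{p}\,\mathbb E[w(m,u^*)].\tag{3}$$

The ratio $\binom{n-m}{u}/\binom nu$ is the fraction of sets of $u$ samples that contain no carrier. Averaging over these sets gives, for $u^*<\infty$,
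$$\mathbb E[w(m,u^*)\mid\tilde x]=\int_0^1\big(q(1-f)\big)^{u^*}(1-qf)^{n-u^*}\,dq.\tag{4}$$

Let $R_q$ contain each sample independently with probability $q$. Let $\mathcal B_{S,q}$ be the event that $u^*<\infty$, that $R_q\supseteq U^*$, and that $R_q$ contains no carrier of $S$. The integrand in (4) is exactly $\mathbb P(\mathcal B_{S,q}\mid\tilde x)$.

On this event, the samples of $U^*$ are non-carriers, so $\tilde x_i=x_i$ for $i\in U^*$. Deleting the vertices carried by $R_q$ then removes all of $Ne(S)$ and no vertex of $S$. In other words, $S$ is a component of the remaining graph.

Use the same $R_q$ for all $S$. Components are disjoint, so $\sum_S|S|\,\mathbf 1_{\mathcal B_{S,q}}\le p$. Summing (3) over all connected subgraphs with a true null hypothesis gives
$$\mathrm{FWER}\le\frac\alpha p\int_0^1\mathbb E\Big[\sum_S|S|\,\mathbf 1_{\mathcal B_{S,q}}\Big]dq\le\alpha.$$

**Size of minimal blocking sets.** Let $U$ be inclusion-minimal, and put $t=\lfloor u/2\rfloor$. Each $i\in U$ carries a vertex $v_i\in Ne(S)$ that no other sample of $U$ carries.

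For $U'\subseteq U$ of size $t$, the connected subgraph $S\cup\{v_i:i\in U\setminus U'\}$ has a pattern that meets $U$ exactly in $U\setminus U'$. By Lemma 3, we obtain $\binom ut\ge2^t$ distinct CCSs, each with at least $t$ carriers and $t$ non-carriers.

For $m'\le n_1$ we have $\varphi^\star(m')\le(n_1/n)^{m'}$, and for $m'\ge n_1$ we have $\varphi^\star(m')\le(n_0/n)^{n-m'}$. All these CCSs are therefore testable at $\theta^t$.

Suppose that $\theta^t\le\alpha/k_0$. The definition of $k_0$ gives $2^t\le k_0$. Since $\theta\ge1/2$, we get
$$k_0/\alpha\le\theta^{-t}\le2^t\le k_0,$$
which is impossible. Hence $t<\ln(k_0/\alpha)/\ln(1/\theta)$, and $u\le2t+1$ gives the bound. ∎
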